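# Zero-sum stochastic impulse games with unbounded drift: counterexamples and a sharp uniqueness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon zero-sum stochastic differential games in which both players use impulse controls. Under strict triangle inequalities on the costs, existence of a value and uniqueness for the Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation were proved by Cosso for bounded coefficients, and stated by El Asri and Mazid for coefficients of linear growth. For every pair of constant costs $c>\chi>0$ we construct a game, with identity diffusion matrix and a Lipschitz drift of arbitrarily slow growth, in which both conclusions fail. We also prove a positive result when the diffusion coefficient is bounded and the costs depend only on time. A bounded uniformly continuous solution is then unique in its class if its oscillation in space stays below $c+\chi-\gcd(c,\chi)$. Our examples attain this bound.

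**AMS subject classifications:** 49N70, 49L25, 49N25, 91A15

**Keywords:** stochastic differential game, impulse control, quasi-variational inequality, viscosity solution, non-uniqueness

## 1 Introduction

We consider a game whose state in $\mathbb R^n$ starts from $X_{t-}=x$ and follows
$$X_s=x+\int_t^s b(r,X_r)dr+\int_t^s\sigma(r,X_r)dW_r+\sum_{\tau_m\le s}\iota_m\xi_m+\sum_{\rho_l\le s}\eta_l,\qquad t\le s\le T.$$
Here $W$ is a Brownian motion. Player I chooses $u=(\tau_m,\xi_m)_m$ and player II chooses $v=(\rho_l,\eta_l)_l$, with actions in convex cones $\mathcal U$ and $\mathcal V$ that contain $0$. Player II has priority: $\iota_m=0$ if $\tau_m$ equals some $\rho_l$, and $\iota_m=1$ otherwise. Player I maximizes, and player II minimizes,
$$J(t,x,u,v)=\mathbb E\Big[\int_t^T f(s,X_s)ds-\sum_{\tau_m\le T}\iota_m c(\tau_m,\xi_m)+\sum_{\rho_l\le T}\chi(\rho_l,\eta_l)+g(X_T)\Big].$$
The HJBI equation of the game is
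$$\max\Big\{\min\big[-\partial_tV-\mathcal LV-f,\;V-H^cV\big],\;V-H^\chi V\Big\}=0,\qquad V(T,\cdot)=g,\tag{1.1}$$
where $\mathcal LV=\langle b,\nabla V\rangle+\frac12\mathrm{tr}[\sigma\sigma^*\nabla^2V]$ and
$$H^cV(t,x)=\sup_{\xi\in\mathcal U}[V(t,x+\xi)-c(t,\xi)],\qquad H^\chi V(t,x)=\inf_{\eta\in\mathcal V}[V(t,x+\eta)+\chi(t,\eta)].$$

Building on Yong [13], Cosso [3] proved that the game has a value and that (1.1) satisfies a comparison principle. He assumed that $b,\sigma,f,g$ are bounded, Lipschitz and independent of time. His costs are Hölder and nonincreasing in time and satisfy the strict triangle inequalities (H6) below. Zhang [14] also works with bounded coefficients. El Asri and Mazid [7] dropped the monotonicity of the costs and allowed $b$ and $\sigma$ to grow linearly. Their theorems are used in this generality in the numerical work [8]. Perninge [12] allows linear growth too, but his impulses cannot increase $|x|$ beyond a fixed radius. He also assumes a no-free-loop condition of the kind used for switching games [6].

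Our aim is to determine how far the bound on the drift can be relaxed. Under (H6) alone it cannot be replaced by any unbounded growth rate. For constant costs and $\mathcal V\subset\mathcal U$, condition (H6) means $c>\chi$. For every such pair of costs and every unbounded growth rate, we construct a game with no value whose HJBI equation has a continuum of bounded Lipschitz solutions. These games satisfy every hypothesis of [3] except the boundedness of $b$. Thus Theorem 5 and Corollary 3 of [7] are false as stated, and no stronger inequality between constant costs repairs them.

The simplest example has $c=2$, $\chi=1$ and a state $(p,q)\in\mathbb R^2$ with drift $(0,p)$. Both players may change $p$ and lower $q$. Player I pays $2$ to lower $q$, and no impulse reverses this. However, player II can make $p$ huge, wait a very short time, and reset $p$. This also costs $2$. The drift therefore closes a loop with zero net payment and arbitrarily short duration, which (H6) does not detect. For general costs we replace the loop by an infinite chain with summable durations.

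We then identify what survives. Let $\gcd(c,\chi)$ be the largest $a>0$ with $c,\chi\in a\mathbb Z$, or $0$ if $c/\chi$ is irrational, and put
$$R(c,\chi)=c+\chi-\gcd(c,\chi).$$
This is the length that appears in the periodicity theorem of Fine and Wilf [9]. Suppose that $\sigma$ is bounded and that the costs depend only on time. We prove that a bounded uniformly continuous solution with spatial oscillation less than $R(c,\chi)$ is unique in its class. Each of our counterexamples to uniqueness has a solution with oscillation exactly $R(c,\chi)$. The positive result concerns uniqueness only, and does not assert that a solution or a value exists.

Section 2 gives the assumptions and the results. Section 3 constructs the games. Section 4 separates their upper and lower values, and Section 5 constructs the solutions of (1.1). Section 6 proves the uniqueness theorem.

## 2 Assumptions and formulation of the results

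We keep the labels of [7].

**(H1)** $b$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in $t$. In particular they grow at most linearly.

**(H2)** $f$ and $g$ are bounded and uniformly continuous.

**(H3)** $c$ and $\chi$ are uniformly continuous, bounded below by a positive constant, and subadditive in the action.

**(H4)** $H^cg\le g\le H^\chi g$ at time $T$.

**(H6)** $\mathcal V\subset\mathcal U$, and for some function $h>0$ and all actions,
$$\chi(t,\eta_1+\eta_2)\le\chi(t,\eta_1)+\chi(t,\eta_2)-h(t),$$
$$c(t,\xi_1+\eta+\xi_2)\le c(t,\xi_1)-\chi(t,\eta)+c(t,\xi_2)-h(t).$$

Taking $\xi_1=\xi_2=0$ shows that (H6) forces $\chi$ to be bounded, so arbitrarily long jumps are affordable. Assumption (H5) of [7] restricts action times to rationals and is discussed in Remark 1.

**Definition 1.** A continuous function $V$ with $V(T,\cdot)=g$ is a *subsolution* of (1.1) if the following holds. Whenever $\phi\in C^{1,2}$ and $V-\phi$ has a local maximum at a point with $t<T$, the left side of (1.1) is $\le0$ there, with the derivatives of $V$ replaced by those of $\phi$. *Supersolutions* are defined with minima and $\ge0$. A *solution* has both properties.

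**Definition 2.** A *control* is a nondecreasing sequence of stopping times of the augmented Brownian filtration, with values in $[t,T]\cup\{\infty\}$, together with actions measurable at those times. Its expected number of impulses must be finite. A *strategy* maps the opponent's controls to one's own, and its responses agree up to any stopping time up to which the inputs agree. Writing $\alpha$ and $\beta$ for strategies of players I and II, we set
$$V^-(t,x)=\inf_\beta\sup_uJ(t,x,u,\beta(u)),\qquad V^+(t,x)=\sup_\alpha\inf_vJ(t,x,\alpha(v),v).$$

As in [1], two controls agree when their action times and actions agree. We write BUC for "bounded and uniformly continuous", $\operatorname{osc}=\sup-\inf$, and $C_b^\infty$ for the smooth functions that are bounded together with each derivative.

**Theorem 1.** *Let $T>0$, let $c>\chi>0$ be constants, and let $\Gamma:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Put $n=\lceil c/\chi\rceil+2$ and $\sigma=I_n$. There are subspaces $\mathcal V\subset\mathcal U$, a Lipschitz drift with $|b(x)|\le\Gamma(|x|)$, and $f,g\in C_b^\infty(\mathbb R^n)$ such that (H1)–(H4) and (H6) hold and:*

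*(i) the function $V(t,x)=g(x)$ solves (1.1), and $\operatorname{osc}g=R(c,\chi)$;*

*(ii) equation (1.1) has a continuum of bounded Lipschitz solutions;*

*(iii) $V^-(0,x)<V^+(0,x)$ for some $x$.*

*If $c/\chi$ is an integer, one may instead take $n=c/\chi$ and $\mathcal U=\mathbb R^n$. If $c=2\chi$, then (i)–(iii) also occur, under the same hypotheses (H1)–(H4) and (H6), with*
$$n=2,\qquad b(p,q)=(0,p),\qquad\sigma=I_2,\qquad\mathcal U=\mathcal V=\mathbb R\times(-\infty,0].\tag{2.1}$$

**Theorem 2.** *Assume (H1) and (H2), with $\sigma$ bounded. Let the costs $c(t)$ and $\chi(t)$ be positive, continuous and independent of the action. The cones are arbitrary. Let $V$ be a BUC supersolution of (1.1) such that*
$$\operatorname{osc}V(t,\cdot)<R(c(t),\chi(t))\qquad\text{for all }t\in[0,T].$$
*Then $U\le V$ for every BUC subsolution $U$. If $V$ is a solution, it is the only BUC solution.*

**Corollary 1.** *Fix constants $c>\chi>0$. Consider all data, in all dimensions, that satisfy (H1), (H2) and (H4) with $\sigma$ bounded and $\mathcal U=\mathbb R^n$. Equation (1.1) has at most one BUC solution for all such data if and only if $c/\chi$ is not an integer.*

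## 3 The stochastic differential games

### 3.1 Setting of the problem

In Sections 3–5 the costs are constants $c>\chi>0$, we take $\sigma=I_n$, the drift is Lipschitz and independent of time, and $\mathcal V\subset\mathcal U$ are closed. Then (H1), (H3) and (H6) hold, with $h=\min(\chi,c-\chi)$.

For a set $E$, let $E^a$ be its closed $a$-neighbourhood in the maximum norm. Let $\zeta[E]$ be the convolution of $\mathbf 1_{E^{1/2}}$ with a fixed smooth probability density supported in $(-\frac12,\frac12)^n$. This function takes values in $[0,1]$, equals $1$ on $E$, and vanishes at distance $\ge1$ from $E$. It inherits the translation invariances of $E$, and its derivatives are bounded uniformly in $E$.

The next definition collects everything we need from an example.

**Definition 3.** A *relay* consists of a function $g$, a number $\kappa>0$, nonempty compact sets $K_k$ and numbers $w_k$, $k\ge1$, with the following properties. We write $O_k=K_k^3$ and $O=\bigcup_kO_k$.

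**(R1)** $g,\mathcal Lg\in C_b^\infty$ and $H^cg\le g\le H^\chi g$.

**(R2)** The drift is bounded on $O$, and $g=w_k$ on $O_k$. There is a continuous map $\hat\xi_k:O_k\to\mathcal U$ with $g(x+\hat\xi_k(x))=w_k+c$.

**(R3)** We have $w_{k+1}=w_k+c-m_k\chi$ for a bounded sequence of positive integers $m_k$. For each $y$ in
$$Y_k=\{y\in O_k+\mathcal U:\ g(y)>w_k+c-\kappa\},$$
player II has a deterministic control, Borel in $y$, with $m_k$ impulses at times $0<s_1<\dots<s_{m_k}\le4^{-k}$. Its noise-free trajectory $\bar y$ starting from $y$ satisfies
$$\bar y_{s_{m_k}}\in K_{k+1},\qquad H^cg(\bar y_s)\le w_{k+1}+\chi-\kappa\quad\text{for }0\le s<s_{m_k}.$$
We call this control the *return* from $y$.

Given a relay, we use $g$ as terminal payoff and put
$$\psi=\zeta\Big[\bigcup_kK_k^1\Big],\qquad f=-\mathcal Lg-\psi.\tag{3.1}$$
Then (H2) and (H4) hold. Moreover $-\mathcal Lg-f=\psi\ge0$, and $g=H^cg$ wherever $\psi>0$ by (R2). Hence $g$ is a classical solution of (1.1).

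For a play of the game, $P_s$ denotes the gain of player I accumulated up to and including time $s$. It consists of the integral of $f$ and the payments for impulses, so that $J=\mathbb E[P_T+g(X_T)]$.

### 3.2 Preliminary results

Fix a relay. By (R2) we can choose $\theta\in(0,1]$ with
$$\theta T\le\kappa,\qquad\theta\big(1+T\sup_k\|\mathcal L\zeta[K_k]\|_\infty\big)\le1.$$
For a constant $A\ge1$ to be fixed in Lemma 1, define
$$\mu_k(t)=\theta(T-t)-A2^{-k},\qquad G_k(t,x)=g(x)-\mu_k(t)^+\zeta[K_k](x).$$
Then $\mu_k\le\kappa$ and $G_k(T,\cdot)=g$. Since $\psi=1$ on the support of $\zeta[K_k]$, we have, except at one value of $t$,
$$\partial_tG_k+\mathcal LG_k+f\le0.\tag{3.2}$$

Let $y\in x+\mathcal U$. We call $(t,x,y)$ *$k$-critical* if $x\in O_k$, $y\in Y_k$ and $\mu_k(t)>0$. The last condition gives $t+4^{-k}<T$. In this case let $Z$ be the noisy state started from $y$ at time $t$, when player II performs the return and player I does nothing. With $t'=t+s_{m_k}$, and $P$ the gain of this play, put
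$$\Xi_k(t,y)=\max\Big\{\sup_{t\le s<t'}\big[P_s+H^cg(Z_s)\big],\ P_{t'}+G_{k+1}(t',Z_{t'})\Big\}.$$

**Lemma 1.** *If $A$ is large enough, then for all $k,t,x$ and $y\in x+\mathcal U$:*

*(i) if $(t,x,y)$ is $k$-critical, then $\mathbb E\,\Xi_k(t,y)-c\le G_k(t,x)$;*

*(ii) otherwise $g(y)-c\le G_k(t,x)$.*

*Proof.* (i) Let $\omega=\sup_{s\le4^{-k}}|W_{t+s}-W_t|$. The paths $Z_{t+s}$ and $\bar y_s$ have the same jumps, so Gronwall's lemma gives $|Z_{t+s}-\bar y_s|\le C\omega$. The functions $H^cg$ and $G_{k+1}$ are Lipschitz, uniformly in $k$ and $A$. Before $t'$, player II pays at most $(m_k-1)\chi$. Thus (R3) gives
$$\Xi_k(t,y)\le w_k+c-\min\{\kappa,\mu_{k+1}(t)\}+C(4^{-k}+\omega).$$
Therefore $\mathbb E\,\Xi_k-c\le w_k-\mu_{k+1}(t)+C'2^{-k}$, with $C'$ independent of $A$ and $k$. For $A\ge2C'$ this is at most $w_k-\mu_k(t)\le G_k(t,x)$.

(ii) If $G_k(t,x)=g(x)$, use $H^cg\le g$. Otherwise $x\in O_k$ and $\mu_k(t)>0$, so $y\notin Y_k$. Then $g(y)-c\le w_k-\kappa\le G_k(t,x)$. $\Box$

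We now prepare a building block for the relays. Choose $p_1<p_2<\cdots$ such that $\Gamma(p_j-j)\ge j$ and the intervals $[p_j-j-1,p_j+j+1]$ are disjoint subsets of $(5,\infty)$. For integers $1\le l\le L$ put
$$b_l^L(p)=\sum_{j\equiv l\ (\mathrm{mod}\ L)}(j-|p-p_j|)^+.$$
For fixed $L$ these functions are $1$-Lipschitz and have disjoint supports. Each takes every positive value, and their sum is at most $\Gamma(|p|)$.

Take a partition of unity $\pi_1,\dots,\pi_L\in C_b^\infty(\mathbb R)$ with $\pi_l=1$ on the support of $b^L_l$. Take a smooth $\gamma:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,10]$ and to $1$ on $[11,\infty)$. Define
$$\Sigma_L(p,q_1,\dots,q_L)=\sum_{l=1}^L(1-\pi_l(p))\gamma(q_l).$$
It has three properties:

(a) $0\le\Sigma_L\le L-1$, with $\Sigma_L=0$ if all $q_l\le10$ and $\Sigma_L=L-1$ if all $q_l\ge11$;

(b) its oscillation in $p$ is at most $1$, because $\sum_l\pi_l(p)\gamma(q_l)\in[0,1]$;

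(c) $b_l^L\,\partial_{q_l}\Sigma_L=0$ for each $l$.

### 3.3 Costs with an integer ratio

**Proposition 1.** *Let $c=m\chi$ with $m\ge2$ an integer. There is a relay with $\operatorname{osc}g=c=R(c,\chi)$, for which $\mathcal U=\mathbb R^m$, $\mathcal V$ is a line and $|b(x)|\le\Gamma(|x|)$. For $m=2$ there is also a relay with $\operatorname{osc}g=c$ in the setting (2.1).*

*Proof.* Put $L=m-1$ and write $x=(p,q_1,\dots,q_L)$. Let $\mathcal V$ be the $p$-axis and $b=(0,b_1^L(p),\dots,b_L^L(p))$. For all $k$ take $K_k=\{(0,20,\dots,20)\}$, $w_k=0$ and $m_k=m$. Let $\kappa=\chi$ and
$$g=\chi\big(m-1-\Sigma_L+\zeta[\{0\}]-\zeta[O]\big).$$
By (a), $0\le g\le c$, $g(0)=c$ and $g=0$ on $O$. So $H^cg\le0\le g$, and (R2) holds with $\hat\xi_k(x)=-x$.

A line parallel to $\mathcal V$ meets the support of at most one of the two bumps, and if it meets one then $\Sigma_L$ is constant on it. Together with (b), this gives $g\le H^\chi g$. The drift vanishes on both supports, so (c) gives $\langle b,\nabla g\rangle=0$. This proves (R1).

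For (R3), note that $Y_k\subset[-1,1]^m$. Put $s_l=l4^{-k}/m$. At time $s_l$, for $l\le L$, player II moves $p$ to the least positive solution of
$$b^L_l(p)=(20-q_l)\,m4^k,\tag{3.3}$$
where $q_l$ is the current value of that coordinate. At time $s_{l+1}$ we have $q_l=20$, and the other $q$-coordinates have not moved. At time $s_m$ he sets $p=0$. Since $H^cg\le0=w_{k+1}+\chi-\kappa$, this is a return.

In the setting (2.1), use the same $g$, for which $\Sigma_1=0$, and replace $b^1_1(p)$ by $p$. Now $\langle b,\nabla g\rangle$ is smooth with compact support. A jump that lowers $g$ by more than $\chi$ must go from the first bump to the second. It therefore raises $q$, which $\mathcal V$ forbids. Also $-x\in\mathcal U$ for $x\in O$. The rest of the proof is unchanged. $\Box$

### 3.4 Arbitrary costs

**Proposition 2.** *Let $c>\chi$ and $M=\lceil c/\chi\rceil$. There is a relay in $\mathbb R^{M+2}$ with $\operatorname{osc}g=R(c,\chi)$, for which $\mathcal V\subset\mathcal U$ are subspaces and $|b(x)|\le\Gamma(|x|)$.*

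*Proof.* We place one building block in each of infinitely many disjoint slabs. Only player I can change slab. Two further coordinates, which no impulse can change, will force him to visit the slabs in order.

**Step 1. Levels and coordinates.** For $k\ge0$ let $w_k\in[0,\chi)$ be the remainder of $kc$ modulo $\chi$. Put
$$a_k=w_k+c,\qquad m_k=(a_k-w_{k+1})/\chi\in\{1,\dots,M\},\qquad L_k=\max(m_k-1,1).$$
Then $\inf_{k\ge1}w_k=0$ and $\sup_ka_k=R(c,\chi)$. The differences $w_i-w_j$ with $|i-j|\le2$ take finitely many values, all in $(-\chi,\chi)$. So we can choose $\kappa$ with
$$0<\kappa\le c-\chi,\qquad|w_i-w_j|\le\chi-\kappa\quad\text{for }|i-j|\le2.\tag{3.4}$$

Write $x=(p,r,q_2,\dots,q_{M-1},z)$ with $z\in\mathbb R^2$. Let $\mathcal V$ be the $p$-axis and $\mathcal U=\{z=0\}$. Let $e_k$ alternate between the two coordinate vectors of $\mathbb R^2$, and define a staircase by $z_0=0$ and $z_{k+1}=z_k+20e_k$. The *$k$-th coordinates* of $z$ are
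$$q_1=\langle z-z_k,e_k\rangle,\qquad q_0=\langle z-z_k,e_{k+1}\rangle.$$

**Step 2. The drift.** Put $\nu_k=26M4^k$ and choose $r_k$ such that the slabs $|r-r_k|\le\nu_k+1$ are disjoint. Outside the slabs let $b=0$. In the $k$-th slab and the $k$-th coordinates, let $b$ have $q_l$-component
$$\min\big\{b_l^{L_k}(p),\ \nu_k+1-|r-r_k|\big\},\qquad1\le l\le L_k,$$
and no other component. This drift is Lipschitz, vanishes for $|p|\le5$, and satisfies $|b(x)|\le\Gamma(|x|)$.

**Step 3. The function $g$.** In the $k$-th coordinates define
$$K_{k+1}=\{p=0,\ |r-r_k|\le1,\ |q_0|\le3,\ q_l=20\text{ for }1\le l\le L_k,\ |q_l|\le1\text{ for }l>L_k\}.$$
If $m_k\ge2$, put
$$E_k=\{p=0,\ r=r_k,\ |q_0|\le3,\ |q_1|\le6,\ q_l=0\text{ for }l\ge2\},$$
$$F_k=a_k-\chi+\chi\big(-\Sigma_{L_k}+\zeta[E_k]-\zeta[O_{k+1}]\big).$$
If $m_k=1$, put
$$E_k=\{p=p_{\nu_k+1},\ r=r_k,\ |q_0|\le3,\ q_1\in\mathbb R,\ q_l=0\text{ for }l\ge2\},$$
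$$F_k=\chi+(a_k-\chi)\zeta[E_k]-(\chi-w_{k+1})\zeta[O_{k+1}].$$
Finally, let $\lambda_k=\zeta[\{|r-r_k|\le7,\ |q_0|\le7\}]$ and
$$g=\chi+\sum_{k\ge0}\lambda_k(F_k-\chi).$$
The terms have disjoint supports and uniformly bounded derivatives, so $g\in C_b^\infty$.

Call $E_k^1$ the $k$-th *peak* and $O_j^1$ the $j$-th *pit*. The $k$-th peak and the $(k+1)$-st pit are disjoint, and $\lambda_k=1$ on both. By (a), in the $k$-th slab we have $w_{k+1}\le g\le a_k$, with $g=a_k$ on $E_k$ and $g=w_{k+1}$ on $O_{k+1}$. Hence $\operatorname{osc}g=R(c,\chi)$. In that slab, outside its peak and its pit,
$$\chi\le g\le\max(\chi,a_k-\chi)<c.\tag{3.5}$$

We shall use the following fact.

($*$) If the $k$-th peak and the $j$-th pit contain points with the same $z$, then either $j=k$, or $j=k+1$ and $m_k=1$.

Indeed, the $j$-th pit projects into $\{|z-z_j|_\infty\le7\}$. The $k$-th peak projects into $\{|z-z_k|_\infty\le7\}$ if $m_k\ge2$, and into the strip $|q_0|\le4$ if $m_k=1$. The points $z_j$ are at least $20$ apart, and those with $j\notin\{k,k+1\}$ have $|q_0|\ge20$.

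**Step 4. Proof of (R1) and (R2).** The oscillation of $F_k$ in $p$ is at most $\chi$. For $m_k\ge2$ this follows as in Proposition 1, and for $m_k=1$ the whole range of $F_k$ has length $\chi$. Since $\lambda_k$ does not depend on $p$, we get $g\le H^\chi g$.

Suppose $g(y)-g(x)>c$ with $y-x\in\mathcal U$. Since $0\le g<c+\chi$, we have $g(y)>c$ and $g(x)<\chi$. By (3.5), $y$ lies in some $k$-th peak and $x$ in some $j$-th pit. By ($*$), $g(y)-g(x)\le a_k-w_j\in\{c,\chi\}$, a contradiction. Hence $H^cg\le g$.

Next, $\langle b,\nabla g\rangle=0$. This follows from (c), because $\lambda_k$ depends only on $(r,q_0)$ and the drift vanishes on the pits and on the peaks with $m_k\ge2$. When $m_k=1$, the function $\zeta[E_k]$ does not depend on $q_1$. This proves (R1).

In the $k$-th coordinates, $O_k$ projects onto $\{|q_0|\le3,\ |q_1|\le6\}$. So player I can jump from any point of $O_k$ to the point of $E_k$ with the same $z$. As $b=0$ on $O$, (R2) holds.

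**Step 5. Proof of (R3).** Let $Q_k=\{|q_0|\le3,\ -6\le q_1\le20\}$. The function $\lambda_j$ vanishes unless $z$ is within $8$ of the line through $z_j$ and $z_{j+1}$. So for $z\in Q_k$ only the terms with $|j-k|\le1$ contribute to $g$. By (3.4),
$$H^cg\le\max_{|j-k|\le1}w_j\le w_{k+1}+\chi-\kappa\qquad\text{when }z\in Q_k.\tag{3.6}$$

Let $y\in Y_k$, so that $|q_0|\le3$, $|q_1|\le6$ and $g(y)>a_k-\kappa$. By (3.4) and (3.5), $y$ lies in a peak. By ($*$), it is the $k$-th peak, or the $(k-1)$-st with $m_{k-1}=1$. The second case is impossible, since then $a_{k-1}=w_k+\chi\le a_k-\kappa$. Hence $y\in E_k^1$. In particular $|r-r_k|\le1$, so the speed cap in Step 2 is at least $\nu_k$.

If $m_k\ge2$, use the return of Proposition 1 with $m=m_k$. The speeds in (3.3) are at most $\nu_k$, so the cap has no effect. If $m_k=1$, then $q_1$ is already increasing at a constant speed of at least $\nu_k$. Player II waits until $q_1=20$, which takes a positive time at most $4^{-k}$, and then sets $p=0$. In both cases $z$ stays in $Q_k$ and the trajectory ends in $K_{k+1}$. With (3.6), this proves (R3). $\Box$

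## 4 The value functions

Fix a relay, with $f$ given by (3.1).

### 4.1 The upper value

**Proposition 3.** *We have $V^+(t,x)\ge g(x)$ for all $(t,x)$.*

*Proof.* Fix $\delta>0$ with $\delta\sup_O|b|\le\frac12$. Given $v$, let $N(s)$ be its number of impulses in $[t,s]$. Define inspection times by
$$t_0=t,\qquad t_{i+1}=t_i+\delta2^{-N(t_i)}.$$
Almost surely, finitely many of them precede $T$. If $t_i<T$, player II does not act at $t_i$, and $X_{t_i-}\in O$, then player I applies $\hat\xi_k(X_{t_i-})$ with the least possible $k$. He lands outside $O$. Otherwise two jumps, and hence their sum, would raise $g$ by $2c$, contrary to (R1).

This rule is nonanticipative. Its impulses leave $P+g(X)$ unchanged, and those of player II do not decrease it. Itô's formula gives
$$P_T+g(X_T)\ge g(x)-\int_t^T\psi(X_s)ds+\int_t^T\nabla g(X_s)dW_s.\tag{4.1}$$
If player I makes $N'$ impulses, the left side is at most $C+\chi N(T)-cN'$. So $\mathbb EN'<\infty$, and the rule is a strategy.

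For each value of $N(t_i)$, at most two intervals $[t_i,t_{i+1}]$ contain an action time of player II. These intervals have total length at most $4\delta$. On any other interval the state starts outside $O$ and then moves without control. To reach $\{\psi>0\}\subset\bigcup_kK_k^2$, it must travel a distance at least $1$ inside some $O_k$ within time $\delta$. This requires a Brownian increment of size at least $\frac12$. Hence
$$\mathbb E\int_t^T\psi(X_s)ds\le4\delta+T\,\mathbb P\Big[\sup_{s,s'\le T,\ |s-s'|\le\delta}|W_s-W_{s'}|\ge\tfrac12\Big].$$
The right side does not depend on $v$ and tends to $0$ with $\delta$. We conclude by taking expectations in (4.1). $\Box$

### 4.2 The lower value

**Proposition 4.** *We have $V^-(t,x)\le G_{k_0}(t,x)$ for all $(t,x)$ and all $k_0\ge1$.*

*Proof.* **Step 1. The strategy.** Player II plays in stages $k=k_0,k_0+1,\dots$. Stage $k_0$ begins at time $t$, before any impulse. In stage $k$ he waits for the next time $\tau$ at which an impulse of player I takes effect.

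- If $(\tau,X_{\tau-},X_\tau)$ is not $k$-critical, he *retires*, that is, he never acts again.
- If it is $k$-critical, he starts the return from $X_\tau$. Should another impulse of player I take effect during the return, he retires at once. Otherwise stage $k+1$ begins when the return ends.

This rule is nonanticipative. It makes at most $\sup_km_k$ impulses for each impulse of player I, so it is a strategy.

**Step 2. The estimate.** Fix $u$ and put $\Pi=P_T+g(X_T)$. Recall that $\mathcal Lg+f\le0$ and $H^cg\le g$. So, on the event that player II retires at a time $\rho$,
$$\mathbb E[\Pi\mid\mathcal F_\rho]\le P_\rho+g(X_\rho).\tag{4.2}$$
If stage $k$ begins, say at time $T_k$, put $\Pi_k=P_{T_k}+G_k(T_k,X_{T_k})$, with the convention $\Pi_{k_0}=G_{k_0}(t,x)$. If it never begins, put $\Pi_k=\Pi$. We claim that $\mathbb E\Pi_{k+1}\le\mathbb E\Pi_k$.

The two variables agree unless stage $k$ begins. While player II waits, $P_s+G_k(s,X_s)$ is a supermartingale by (3.2). If player I never acts again, its final value is $\Pi=\Pi_{k+1}$. So it suffices to show that, when $\tau\le T$,
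$$\mathbb E[\Pi_{k+1}\mid\mathcal F_\tau]\le P_{\tau-}+G_k(\tau,X_{\tau-}).\tag{4.3}$$
Note that $P_\tau\le P_{\tau-}-c$. If player II retires at $\tau$, then (4.3) follows from (4.2) and Lemma 1(ii).

Otherwise the state follows the process $Z$ of Section 3.2 until the return is completed or interrupted. If it is completed, then $\Pi_{k+1}\le P_\tau+\Xi_k(\tau,X_\tau)$. If it is interrupted at time $\rho$, then
$$P_\rho+g(X_\rho)\le P_{\rho-}+H^cg(Z_\rho)\le P_\tau+\Xi_k(\tau,X_\tau).$$
Now (4.2), the strong Markov property of $W$ and Lemma 1(i) give (4.3).

Let $N'$ be the number of impulses of $u$. Each completed stage uses one of them, so $\Pi_k=\Pi$ for large $k$, almost surely. Also $|\Pi_k|\le C(1+N')$. Dominated convergence gives $\mathbb E\Pi\le G_{k_0}(t,x)$. $\Box$

**Remark 1.** The failure of the value in example (2.1) does not depend on how the conventions of [7] are read.

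First, both inclusions between the cones appear in [7], and (2.1) satisfies both.

Second, take $t=0$ and $\delta$ rational. Our strategies then act at rational times whenever the opponent obeys (H5). So the values still differ under (H5).

Third, [7] compares controls through their cumulative paths, which hide null impulses. To obtain strategies in that sense, apply ours to the control that has one impulse at each jump of the opponent's path. Hidden impulses only cost their author money, unless player II uses one to cancel an impulse of player I. On that event the payments to player I improve by at least $c+\chi$, while the other terms change by at most $c+T\operatorname{osc}f$. So Propositions 3 and 4 persist when $T\operatorname{osc}f\le\chi$. This holds for small $T$, since $f$ does not depend on $T$.

## 5 Solutions of the Hamilton-Jacobi-Bellman-Isaacs equation

We first recall a result on obstacle problems. Let $\ell_-\le\ell_+$ be bounded Lipschitz functions on $[0,T]\times\mathbb R^n$ with $\ell_-(T,\cdot)\le g\le\ell_+(T,\cdot)$. There is a continuous function $D$ with $\ell_-\le D\le\ell_+$ and $D(T,\cdot)=g$ that has the following property.

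**(M)** Along the uncontrolled diffusion from any $(t,x)$, the process $D(s,X_s)+\int_t^sf(X_r)dr$ is a submartingale until $D=\ell_-$, and a supermartingale until $D=\ell_+$.

When $\ell_-<\ell_+$ everywhere, $D$ is given by the doubly reflected backward equation of Hamadène and Hassani [10]; see also [5].

Property (M) implies a comparison rule. If the obstacles and terminal value of $D$ exceed those of $D'$ by at most a constant $a$, then
$$D\le D'+a.\tag{5.1}$$
To see this, stop when $D=\ell_-$, when $D'=\ell'_+$, or at the horizon, whichever comes first.

For obstacles that touch, let $D_\epsilon$ correspond to $(\ell_-,\ell_++\epsilon)$. By (5.1), $D_\epsilon$ converges uniformly to a function $D$ with $D\le D_\epsilon\le D+\epsilon$. Each contact set of $D_\epsilon$ lies in the corresponding contact set of $D$, so (M) passes to the limit.

**Proposition 5.** *For every relay, (1.1) has a bounded Lipschitz solution $\bar S$ with $\bar S\le G_k$ for all $k$.*

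*Proof.* We use the classical monotone fixed point method for quasi-variational inequalities [2].

**Step 1. The map.** Put $\Lambda(t)=e^{(T-t)\operatorname{Lip}b}\big(\operatorname{Lip}g+(T-t)\operatorname{Lip}f\big)$. Let $\mathcal C$ be the set of functions $S$ with $S(T,\cdot)=g$ that are $1$-Lipschitz in $t$ and $\Lambda(t)$-Lipschitz in $x$. For $S\in\mathcal C$, let $\Phi S$ be the function $D$ associated with
$$\ell_-=\min(H^cS,H^\chi S),\qquad\ell_+=H^\chi S.$$
These obstacles obey the same Lipschitz bounds as $S$. By (5.1), $\Phi$ is well defined and monotone. We check that $D\in\mathcal C$.

We have $\ell_-\le g+(T-t)$, $\ell_+\ge g-(T-t)$ and $|\mathcal Lg+f|\le1$. So (M) and Itô's formula give $|D(t,\cdot)-g|\le T-t$. The data do not depend on time, so we may apply (5.1) to $D$ and $D(\cdot+a,\cdot)$ on $[0,T-a]$. This gives the Lipschitz bound in $t$.

For the bound in $x$, run diffusions $X,X'$ from $(t,x)$ and $(t,x')$ with the same noise. Then $|X_s-X'_s|\le e^{(s-t)\operatorname{Lip}b}|x-x'|$. Stop at the first time $\tau$ at which $D=\ell_-$ along $X$, or $D=\ell_+$ along $X'$, or $\tau=T$. In each case
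$$D(\tau,X_\tau)-D(\tau,X'_\tau)\le\Lambda(\tau)|X_\tau-X'_\tau|.$$
By (M), $D(t,x)-D(t,x')\le\Lambda(t)|x-x'|$.

**Step 2. An invariant set.** Let
$$\mathcal S=\{S\in\mathcal C:\ S\le\Phi S,\ S\le G_k\text{ for all }k\}.$$
This set contains $g-(T-t)$. We show that $S\in\mathcal S$ implies $D=\Phi S\in\mathcal S$. Monotonicity gives $D\le\Phi D$, so only $D\le G_k$ needs proof.

Let $(t,x,y)$ be $k$-critical, and let $Z$, $P$ and $t'$ be as in the definition of $\Xi_k(t,y)$. Follow $P_s+D(s,Z_s)$ until the first time $s<t'$ at which $D(s,Z_s)\le H^cg(Z_s)$, or until $t'$ if there is none. Between impulses this process is a submartingale, because $\ell_-\le H^cS\le H^cg$. At an impulse time $s$,
$$D(s,Z_{s-})\le\chi+S(s,Z_s)\le\chi+\min\{D,G_{k+1}\}(s,Z_s).$$
Use the bound by $D$ at all impulses but the last, and the bound by $G_{k+1}$ at the last. We obtain
$$S(t,y)\le D(t,y)\le\mathbb E\,\Xi_k(t,y).$$
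By Lemma 1(i), $S(t,y)-c\le G_k(t,x)$. For triples that are not $k$-critical, the same inequality follows from $S\le g$ and Lemma 1(ii). Hence $\ell_-\le H^cS\le G_k$ everywhere. Stopping when $D=\ell_-$ or at $T$, and using (M) and (3.2), we get $D\le G_k$.

**Step 3. The fixed point.** The pointwise supremum $\bar S$ of $\mathcal S$ lies in $\mathcal S$, by monotonicity of $\Phi$. By Step 2 so does $\Phi\bar S$. Therefore $\Phi\bar S=\bar S$, and in particular $\bar S\le H^\chi\bar S$.

Where $\bar S>H^c\bar S$ we have $\bar S>\ell_-$. There (M) and Itô's formula give $-\partial_t\phi-\mathcal L\phi-f\le0$ for test functions $\phi$ touching from above. Where $\bar S<H^\chi\bar S$, the inequality $\bar S\ge\ell_-$ forces $\bar S\ge H^c\bar S$. There (M) gives $-\partial_t\phi-\mathcal L\phi-f\ge0$ for test functions touching from below. So $\bar S$ solves (1.1). $\Box$

*Proof of Theorem 1.* Take a relay from Proposition 1 or 2, with $f$ given by (3.1). Section 3.1 gives the hypotheses and (i). Choose $k$ with $\mu_k(0)>0$ and $x\in K_k$. Propositions 3 and 4 give
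$$V^-(0,x)\le g(x)-\mu_k(0)<g(x)\le V^+(0,x),$$
which is (iii).

For $a\in[0,T]$ put $S_a(t,\cdot)=\bar S(\min(t+a,T),\cdot)$. The viscosity inequalities for $\bar S$ and for $g$ only require the test function to touch at the present and later times. Since the equation is autonomous, each $S_a$ is a solution. The number $S_a(0,x)$ is continuous in $a$ and runs from $\bar S(0,x)\le g(x)-\mu_k(0)$ to $g(x)$. This proves (ii). $\Box$

**Remark 2.** The existence of a bounded continuous solution, stated in Theorems 3 and 4 of [7], can fail as well. Take $b$ and $\sigma$ from (2.1), with $\mathcal U=\mathcal V=\mathbb R\times\{0\}$, $c=2$, $\chi=1$, $f=0$ and $g=\arctan q$. Then (H1)–(H4) and (H6) hold.

A bounded continuous solution $V$ would have oscillation at most $1$ in $p$, so $V>H^cV$ everywhere. It would thus be a subsolution of the linear equation, and $V(t,p,0)\le\mathbb E\,g(X_T)$ for the uncontrolled diffusion from $(t,p,0)$. For $t<T$ the right side tends to $-\pi/2$ as $p\to-\infty$. Hence $V(t,0,0)\le1-\pi/2<g(0,0)$ for all $t<T$, which contradicts continuity at $T$.

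## 6 Uniqueness of the solution below the threshold

The uniqueness proof in [7] works in a ball around a point $\bar x$ reached by nearly optimal impulses. It does not exclude a maximum on the boundary of that ball. A penalization that excludes this creates an error proportional to $|b(\bar x)|$, and nothing bounds $\bar x$.

We instead perturb $V$ so that its obstacle inequalities become strict. That device is standard for one obstacle [11]. Our perturbation is a function of $V$ itself, so it creates no error from the drift. It rests on the following lemma, whose proof is the rotation argument behind the Fine–Wilf theorem [9].

**Lemma 2.** *Let $c,\chi>0$ and let $I$ be a compact interval of length less than $R(c,\chi)$. There is $\vartheta\in C_b^\infty(\mathbb R)$ such that*
$$\vartheta(a+c)=\vartheta(a-\chi)=\vartheta(a)-1\qquad\text{for all }a\in I.$$

*Proof.* Enlarge $I$ slightly on both sides to a compact interval $I'$, still of length less than $R(c,\chi)$. View $I'$ as an arc of the circle $\mathbb R/(c+\chi)\mathbb Z$, on which adding $c$ and subtracting $\chi$ are the same rotation. The complement of $I'$ is an open arc of length greater than $\gcd(c,\chi)$.

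If $c/\chi$ is rational, the orbits are the cosets of $\gcd(c,\chi)\mathbb Z$. Otherwise they are translates of one dense orbit. In both cases
$$N(a)=\min\{j\ge0:\ a+jc\notin I'\}$$
is a bounded Borel function on the circle. It satisfies $N(a+c)=N(a)-1$ on $I'$. Let $\vartheta$ be its convolution with a smooth probability density of sufficiently small support. $\Box$

*Proof of Theorem 2.* The operators $H^c$ and $H^\chi$ map BUC functions to continuous functions. Points at which a test function touches from a given side are dense. So every BUC subsolution $U$ and supersolution $V$ satisfy, everywhere,
$$U\le H^\chi U,\qquad V\ge\min(H^cV,H^\chi V).\tag{6.1}$$
It is enough to prove the following local statement for such $U$ and $V$.

*Claim. Let $t_1\in(0,T]$, with $U(t_1,\cdot)\le V(t_1,\cdot)$ and $\operatorname{osc}V(t_1,\cdot)<R(c(t_1),\chi(t_1))$. Then $U\le V$ on $(t_0,t_1]\times\mathbb R^n$ for some $t_0<t_1$.*

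Indeed, the least $t_1$ such that $U\le V$ on $[t_1,T]$ must then be $0$. For uniqueness, take the least $t_1$ such that the two solutions agree on $[t_1,T]$. They have the same oscillation at $t_1$, so the claim applies in both directions if $t_1>0$.

**Step 1. The perturbation.** Apply Lemma 2 to $c(t_1)$, $\chi(t_1)$ and an interval $I$ whose interior contains the closure of the range of $V(t_1,\cdot)$. By uniform continuity there is $t_0\in(0,t_1)$ such that, for $t\in[t_0,t_1]$, the function $V(t,\cdot)$ takes values in $I$ and
$$\max\{\vartheta(a+c(t)),\ \vartheta(a-\chi(t))\}\le\vartheta(a)-\tfrac12\qquad\text{for }a\in I.\tag{6.2}$$
Let $\Theta(a)=a+\epsilon^2\vartheta(a)$, with $\epsilon$ so small that $\frac12\le\Theta'\le2$, and put $\tilde V=\Theta(V)$. On $(t_0,t_1]\times\mathbb R^{2n}$ define
$$\Psi(t,x,y)=U(t,x)-\tilde V(t,y)-\frac{|x-y|^2}{2\epsilon}-\frac{\nu}{t-t_0}.$$
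Suppose that $U>V$ somewhere in $(t_0,t_1]\times\mathbb R^n$. Then we can fix $\nu>0$ such that $\Psi^*=\sup\Psi$ is bounded below by a positive constant for all small $\epsilon$.

**Step 2. The obstacles are inactive near the supremum.** We show that if $\Psi(t,x,y)>\Psi^*-\epsilon^2/2$, then
$$V(t,y)<H^\chi V(t,y),\qquad U(t,x)>H^cU(t,x).\tag{6.3}$$
We omit $t$ from the notation. If the first inequality fails, then $\inf_\eta V(y+\eta)\le V(y)-\chi$. By (6.2) and monotonicity of $\Theta$,
$$\inf_\eta\tilde V(y+\eta)\le\tilde V(y)-\chi-\epsilon^2/2.$$
By (6.1), $U(x+\eta)\ge U(x)-\chi$ for all $\eta\in\mathcal V$. Therefore $\sup_\eta\Psi(x+\eta,y+\eta)\ge\Psi(x,y)+\epsilon^2/2>\Psi^*$, which is absurd.

So the first inequality holds, and (6.1) gives $V(y+\xi)\le V(y)+c$ for all $\xi\in\mathcal U$. By (6.2),
$$\tilde V(y+\xi)\le\tilde V(y)+c-\epsilon^2/2.$$
If $U(x)\le H^cU(x)$, we again get $\sup_\xi\Psi(x+\xi,y+\xi)>\Psi^*$. This proves (6.3).

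**Step 3. The contradiction.** Let $\varpi(x)=\log(1+|x|^2)$. By (H1), $\mathcal L\varpi$ is bounded. For $\delta>0$ the function $\Psi-\delta\varpi(x)$ attains its maximum at some $(\hat t,\hat x,\hat y)$. If $\delta$ is small in terms of $\epsilon$, then $\Psi(\hat t,\hat x,\hat y)>\Psi^*-\epsilon^2/2$.

Comparing with the point $(\hat t,\hat x,\hat x)$ gives
$$\frac{|\hat x-\hat y|^2}{2\epsilon}\le2|V(\hat t,\hat x)-V(\hat t,\hat y)|.$$
Since $V$ is BUC, $|\hat x-\hat y|^2/\epsilon\to0$ as $\epsilon\to0$, uniformly in $\delta$. As $U\le V$ at time $t_1$, it follows that $\hat t<t_1$ for small $\epsilon$.

By continuity, (6.3) holds near $(\hat t,\hat x,\hat y)$. So $U$ and $V$ are locally a subsolution and a supersolution of the linear equation. Compose test functions with $\Theta^{-1}$ and use the boundedness of $\sigma$ and $f$. In the viscosity sense, near $(\hat t,\hat x)$ and $(\hat t,\hat y)$ respectively, we get
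$$(-\partial_t-\mathcal L)(U-\delta\varpi)\le f+C\delta,\qquad(-\partial_t-\mathcal L)\tilde V\ge f-C\epsilon^2(1+|\nabla\tilde V|^2).$$

We apply the parabolic theorem of sums [4, Theorem 8.3]. It gives $(a_1,\hat p,B_1)$ in the closed superjet of $U-\delta\varpi$ and $(a_2,\hat p,B_2)$ in the closed subjet of $\tilde V$, with
$$\hat p=\frac{\hat x-\hat y}{\epsilon},\qquad a_2-a_1=\frac{\nu}{(\hat t-t_0)^2},\qquad\begin{pmatrix}B_1&0\\0&-B_2\end{pmatrix}\le\frac3\epsilon\begin{pmatrix}I_n&-I_n\\-I_n&I_n\end{pmatrix}.$$
Subtracting the two viscosity inequalities and using (H1), we obtain
$$\frac{\nu}{T^2}\le C\frac{|\hat x-\hat y|^2}{\epsilon}+|f(\hat t,\hat x)-f(\hat t,\hat y)|+C\delta+C\big(\epsilon^2+|\hat x-\hat y|^2\big).$$
Letting $\delta\to0$ and then $\epsilon\to0$ gives $\nu\le0$, a contradiction. $\Box$

*Proof of Corollary 1.* Let $V$ be a BUC solution with $\mathcal U=\mathbb R^n$. If $V(t,x)<\inf V(t,\cdot)+\chi$, then $V(t,x)<H^\chi V(t,x)$. By (6.1), $V(t,x)\ge\sup V(t,\cdot)-c$. Hence $\operatorname{osc}V(t,\cdot)\le c$ for every $t$.

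If $c/\chi$ is not an integer, then $\gcd(c,\chi)<\chi$. So $c<R(c,\chi)$, and Theorem 2 gives uniqueness. If $c/\chi$ is an integer, Theorem 1 gives non-uniqueness with $\mathcal U=\mathbb R^n$. $\Box$
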